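# Tight Error Bounds for Sums of Matrix Gaussian Noise in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—The matrix Gaussian mechanism shapes its noise by a row covariance and a column covariance. We determine how far this design can be improved when it is calibrated exactly and any $k$ independent matrix Gaussians may be added together. Consider $n\times n$ queries whose differences on adjacent datasets have Frobenius norm at most one, have rank at most $r$, and lie in a known $d$-dimensional subspace. In units fixed by $(\epsilon,\delta)$, unrestricted Gaussian noise achieves squared error $d$. We prove that the optimal error of $k$ matrix Gaussians, in the worst case over these queries, is

$$\Theta\big(\min\{\,n^2,\ dr\lceil dr/k\rceil,\ dn\lceil n/k\rceil\,\}\big),$$

with absolute constants in all four parameters. For arbitrary $m\times n$ queries with $m\le n$, the worst ratio to the best Gaussian noise lies between $m\max\{1,m/k\}$ and $m\lceil m/k\rceil$. Finally, for infinitely many $n$, we construct queries with rank-one differences on which any number of matrix Gaussians loses a factor of at least $n^{1/22}$.

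## 1 Introduction

Gradients and features in machine learning are matrices, and one record often moves them in only a few directions. The gradient of a fully connected layer on one example has rank one, and a record made of $r$ examples contributes rank at most $r$. Private learning methods also exploit low-dimensional gradient subspaces [7]. Noise outside the directions that a record can affect lowers utility without adding privacy.

A general covariance for an $n\times n$ matrix has order $n^4$ parameters. The *Matrix Gaussian Mechanism* (MGM) of Yang et al. [1] uses a Kronecker product, which has order $n^2$, and optimizes the two factors for utility. Its privacy calibration was later made exact [3]. However, calibration does not tell us how much is lost through the Kronecker form itself, or whether a few more Kronecker terms recover the loss. Such sums already occur in private fine-tuning [8], and they describe the total noise when federated participants each add their own matrix Gaussian.

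In this work we answer both questions through matching upper and lower bounds. The main difficulty is the lower bound. The terms can have arbitrary spectra, they are chosen after the query is known, and together they can protect a direction that none protects alone. We show that a sum of small trace gives a short approximate description, up to low rank, of many of the matrices it protects. Suitably placed random sign matrices have no such description.

Our contributions are as follows.

1. We determine the worst-case error for square queries, up to an absolute constant, for every rank, subspace dimension and number of terms (Theorem 1). Even at rank one, error $O(d)$ requires $\Omega(d)$ terms when $d=o(n^2)$.
2. We determine the worst ratio to optimal Gaussian noise over all $m\times n$ queries, $m\le n$, within a factor of two. The answer is exact when $k$ divides $m$ or $k\ge m$ (Theorem 2).
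3. We show that the gaps of Theorem 1 can survive arbitrary post-processing when datasets have unbounded size (Corollary 1). We also give a polynomial gap at rank one that no number of terms removes (Theorem 3).

## 2 Related Work

The closest work falls into two groups.

### 2.1 Primitive Mechanisms

Matrix Gaussian noise was introduced to differential privacy by Chanyaswad et al. [2] and developed in [1]. Balle and Wang [4] gave the exact calibration of Gaussian noise. It was applied to MGM in [3], which found i.i.d. noise optimal when only a Frobenius sensitivity bound is known. Wei et al. [6] study the asymptotic optimality of the Gaussian mechanism in high dimension.

Nikolov and Tang [5] describe the best unrestricted Gaussian noise for a domain through enclosing ellipsoids, and prove it nearly optimal among unbiased mechanisms. We use their formulation as our baseline. These works do not bound the cost of a limited number of Kronecker terms.

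### 2.2 Kronecker Structure and Rigidity

Song and Hero [11] connect sums of positive Kronecker products with separable quantum states and show that generic covariances are not of this form. Privacy asks for domination in the semidefinite order, so it does not require an exact representation.

The two endpoints of Theorem 2 are known in other language. The one-term upper bound is essentially an inequality from the analysis of Shampoo [10]. The value $m$ for unlimited $k$ corresponds to the robustness of a maximally entangled state [12], [13]. To our knowledge, the trade-off in Theorem 1 and the separation in Theorem 3 are new.

Our proofs borrow four ideas: entanglement witnesses, matrix rigidity [14] proved by counting sign patterns [15], Maurey's sampling argument [16], and the multiplicativity of injective norms of nonnegative tensors [20].

## 3 Preliminaries

We identify a matrix with its row-major vectorization, so $A\otimes B$ acts by $\Delta\mapsto A\Delta B^\top$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants.

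### 3.1 Differential Privacy

**Definition 1.** A mechanism $\mathbf M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathbf M(X)\in\mathcal O]\le e^\epsilon\Pr[\mathbf M(X')\in\mathcal O]+\delta$ for all adjacent datasets $X,X'$ and all events $\mathcal O$.

The *sensitivity set* $K$ of a query $f$ consists of the differences $f(X)-f(X')$ over adjacent datasets. Up to signs, every bounded set $K$ arises this way: let records be elements of $K$, let $f$ be their sum, and let adjacency add or remove a record.

**Definition 2.** A covariance $\Sigma\succeq0$ *covers* $\Delta$ if $\mathrm{vec}(\Delta)\mathrm{vec}(\Delta)^\top\preceq\Sigma$. It covers a set if it covers each element.

Fix $\epsilon>0$ and $\delta\in(0,1)$. With $\Phi$ the normal distribution function, let $\mu>0$ solve

$$\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)=\delta.$$

**Lemma 1** ([4], [3])**.** *Adding $\mathcal N(0,\Sigma/\mu^2)$ to $f$ is $(\epsilon,\delta)$-differentially private if and only if $\Sigma$ covers its sensitivity set.*

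This is the calibration of [4] after whitening on the range of $\Sigma$. A difference outside that range makes the two output laws mutually singular.

The expected squared error is $\operatorname{tr}\Sigma/\mu^2$, so we measure error in units of $\mu^{-2}$. Write $\mathrm{OPT}(K)$ for the infimum of $\operatorname{tr}\Sigma$ over covers of $K$.

### 3.2 Relevant Definitions and Lemmas

**Lemma 2.**

*(a) Let $\Sigma=\Lambda\Lambda^\top$. Then $\Sigma$ covers $\Delta$ if and only if $\Delta=\Lambda z$ with $\|z\|\le1$. Equivalently, $\Delta$ is in the range of $\Sigma$ and $\langle\Delta,\Sigma^+\Delta\rangle\le1$. In this case $\|\Delta\|_F^2\le\|\Sigma\|$, and $J\Sigma J^\top$ covers $J\Delta$ for every linear map $J$.*

*(b) If $\Gamma+\Gamma'$ covers $\Delta$, then $\Delta=Y+Y'$, where $\Gamma$ covers $Y$ and $\Gamma'$ covers $Y'$.*

*(c) If $\Gamma_t$ covers $\Delta_t$ and the numbers $\lambda_t>0$ sum to one, then $\sum_t\Gamma_t/\lambda_t$ covers $\sum_t\Delta_t$.*

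*Proof.* Part (a) is the usual description of an ellipsoid. Part (b) is (a) with $\Lambda=[\Gamma^{1/2}\ \ \Gamma'^{1/2}]$. Part (c) is the Cauchy–Schwarz inequality. □

**Lemma 3.** *Suppose $\sum_j(x^\top F_jy)^2\le\kappa\|x\|^2\|y\|^2$ for all $x,y$. If $\Sigma$ is a sum of Kronecker products of positive semidefinite matrices and covers every $\Delta_j$, then $\operatorname{tr}\Sigma\ge\kappa^{-1}\sum_j\langle F_j,\Delta_j\rangle^2$.*

*Proof.* Diagonalizing the factors writes $\Sigma$ as a sum of terms $xx^\top\otimes yy^\top$. Hence $\kappa\operatorname{tr}\Sigma\ge\sum_j\langle F_j,\Sigma F_j\rangle\ge\sum_j\langle F_j,\Delta_j\rangle^2$. □

The unit ball or sphere of a $D$-dimensional norm has a $\xi$-net of size at most $(1+2/\xi)^D$. We also use four published results.

- **(F1)** [17] A compact set spanning a $d$-dimensional space carries a finitely supported probability measure, with second-moment matrix $M$, such that $dM$ covers the set.
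- **(F2)** [18] If $M=\sum_jx_jx_j^\top$ has rank $d$, there are weights $\lambda_j\ge0$, at most $4d$ of them nonzero, with $M\preceq\sum_j\lambda_jx_jx_j^\top\preceq9M$.
- **(F3)** [19, Thm. 5.17] Let $F$ be a function of independent Haar matrices in $SO(n)$ that is 1-Lipschitz for the $\ell_2$-sum of Frobenius distances. Then $\Pr[F\ge\mathbb EF+z]\le e^{-(n-2)z^2/24}$.
- **(F4)** [15] A family of $N$ real polynomials of degree at most two in $p$ variables, $1\le p\le N$, has at most $(16eN/p)^p$ sign patterns in $\{-,0,+\}^N$.

## 4 Sums of Matrix Gaussian Noise

We define the mechanism, state the main theorem, and prove its upper bound.

**Definition 3** ($k$-MGM)**.** A *$k$-term covariance* is $\Sigma=\sum_{t=1}^kA_t\otimes B_t$ with $A_t,B_t\succeq0$. Its mechanism releases

$$f(X)+\mu^{-1}\sum_{t=1}^kA_t^{1/2}N_tB_t^{1/2},$$

where the $N_t$ are independent standard normal matrices. Write $\mathrm{OPT}_k(K)$ for the infimum of $\operatorname{tr}\Sigma$ over $k$-term covers of $K$.

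Let $\mathcal E(n,r,d,k)$ be the supremum of $\mathrm{OPT}_k(K)$ over sets $K\subset\mathbb R^{n\times n}$ that span at most $d$ dimensions and whose elements have rank at most $r$ and Frobenius norm at most one. For every such set, the projection onto its span is a cover, so $\mathrm{OPT}(K)\le d$.

**Theorem 1.** *For all integers $1\le r\le n$ and $d,k\ge1$,*

$$c\,\Psi\le\mathcal E(n,r,d,k)\le36\,\Psi,\qquad \Psi=\min\{n^2,\ dr\lceil dr/k\rceil,\ dn\lceil n/k\rceil\}.$$

The bound $n^2$ is attained by i.i.d. noise. The next two constructions give the other two upper bounds.

### 4.1 Row-Block Noise

**Lemma 4.** *If the elements of a bounded set $K\subset\mathbb R^{m\times n}$ have rank at most $r$, then*

$$\mathrm{OPT}_k(K)\le m\min\{r,\lceil m/k\rceil\}\,\mathrm{OPT}(K).$$

*Proof.* Let $\Sigma$ cover $K$, and let $\Sigma_{jj}$ be its $n\times n$ diagonal block for row $j$. Partition the rows into at most $k$ nonempty groups $J_t$ of size at most $\lceil m/k\rceil$. Let $P_t$ be the coordinate projection onto $J_t$. Put $B_t=\sum_{j\in J_t}\Sigma_{jj}$ and $r_0=\min\{r,\lceil m/k\rceil\}$.

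For $\Delta\in K$, the block $\Sigma_{jj}$ covers row $j$, so $\Delta^\top P_t\Delta\preceq B_t$. Thus $P_t\Delta(B_t^+)^{1/2}$ has operator norm at most one and rank at most $r_0$. Its squared Frobenius norm is at most $r_0$, so $r_0P_t\otimes B_t$ covers $P_t\Delta$.

Lemma 2(c) with $\lambda_t=|J_t|/m$ gives a cover of trace $r_0m\sum_t\operatorname{tr}B_t=r_0m\operatorname{tr}\Sigma$. □

In particular, $\mathcal E\le dn\lceil n/k\rceil$.

### 4.2 Grouped Rank-One Noise

**Lemma 5.** $\mathcal E(n,r,d,k)\le36\,dr\lceil dr/k\rceil$.

*Proof.* Apply (F1) and (F2) to the closure of $K$. This gives a cover $\sum_{j\le4d}\mathrm{vec}(\Delta_j)\mathrm{vec}(\Delta_j)^\top$ of trace at most $9d$, with each $\Delta_j$ of rank at most $r$.

Apply Lemma 2(c), with equal weights, to the singular value decomposition of each $\Delta_j$. We obtain a cover $\sum_l\lambda_l\,u_lu_l^\top\otimes v_lv_l^\top$ with unit vectors $u_l,v_l$, at most $4dr$ terms, and $\sum_l\lambda_l\le9dr$.

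Divide these terms into at most $k$ groups of size at most $4\lceil dr/k\rceil$. The sum over a group $J$ is dominated by

$$\Big(\sum_{l\in J}\lambda_lu_lu_l^\top\Big)\otimes\Big(\sum_{l\in J}v_lv_l^\top\Big),$$

whose trace is $|J|\sum_{l\in J}\lambda_l$. Summing over the groups proves the claim. □

## 5 Rigid Sensitivity Sets

This section proves the lower bound of Theorem 1. The hard sets place random sign matrices in random $s$-dimensional subspaces. We first prove one property of each ingredient.

### 5.1 Random Frames and Random Signs

**Lemma 6.** *Suppose $8\le s\le n$, $s\mid n$, $n\mid qs$, $1\le q\le n$ and $1\le a\le s$. Let $\mathcal U$ be a set of at most $5^{an}$ matrices in $\mathbb R^{n\times a}$ of operator norm at most one. Put $\tau=6\sqrt{s/n}$.*

*There are $L_1,\dots,L_q\in\mathbb R^{n\times s}$ with orthonormal columns and $\sum_iL_iL_i^\top=(qs/n)I$ such that every $U\in\mathcal U$ has decompositions*

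$$U^\top L_i=G_i(U)+H_i(U),\qquad\|G_i(U)\|\le\tau,\qquad\sum_i\|H_i(U)\|_F^2\le144a. \tag{1}$$

*Proof.* Cut $qs/n$ independent Haar matrices in $SO(n)$ into blocks of $s$ columns. Fix $U$, and obtain $G_i(U)$ by truncating the singular values of $U^\top L_i$ at $\tau$. Then $F=(\sum_i\|H_i(U)\|_F^2)^{1/2}$ is the distance from $(U^\top L_i)_i$ to a fixed set, so it is 1-Lipschitz in the Haar matrices.

For unit vectors $x,y$, the vector $L_iy$ is uniform on the sphere. The spherical cap bound gives $\Pr[\langle Ux,L_iy\rangle>z]\le e^{-nz^2/2}$. An operator norm is at most twice the maximum over a pair of $1/4$-nets, and here there are at most $9^{a+s}\le e^{9s/2}$ pairs. Therefore

$$\Pr[\|U^\top L_i\|>\tau+2z]\le e^{-nz^2/2},\qquad\mathbb E(\|U^\top L_i\|-\tau)_+^2\le8/n.$$

Each $H_i(U)$ has rank at most $a$, so $\mathbb EF^2\le8aq/n\le8a$. By (F3) with $z=9\sqrt a$, we get $\Pr[F>12\sqrt a]\le e^{-2an}<5^{-an}$. A union bound over $\mathcal U$ finishes the proof. □

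**Definition 4.** Put $\gamma=10^{-3}$, and let $\mathcal V$ be a subspace of $\mathbb R^{s\times s}$. A sign matrix $S\in\{\pm1\}^{s\times s}$ is *$\mathcal V$-compressible* if $\|SD-R-Y\|_F\le s/4$ for some diagonal sign matrix $D$, some $R$ of rank at most $\gamma s$, and some $Y\in\mathcal V$.

**Lemma 7.** *If $s\ge8$ and $\dim\mathcal V\le\gamma s^2$, a uniform sign matrix is $\mathcal V$-compressible with probability at most $e^{-s^2/3}$.*

*Proof.* Factoring $R$ expresses the entries of $R+Y$ as polynomials of degree at most two in at most $3\gamma s^2$ variables. By (F4), they have at most $(16e/(3\gamma))^{3\gamma s^2}\le e^{0.03s^2}$ sign patterns.

The matrix $SD$ differs from such a pattern in at most $s^2/16$ entries. Each pattern therefore allows at most $\sum_{j\le s^2/16}\binom{s^2}{j}\le e^{0.24s^2}$ values of $SD$. There are $2^s\le e^{0.087s^2}$ choices of $D$. Finally, $\ln2-0.357>1/3$. □

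### 5.2 Small Covers Imply Compressibility

**Proposition 1.** *Suppose $8\le s\le n$, $s\mid n$, $n\mid qs$, $1\le q\le n$ and $k\ge1$. There are $L_1,\dots,L_q\in\mathbb R^{n\times s}$ with orthonormal columns, and sign matrices $S_1,\dots,S_q$, with the following property. For all diagonal sign matrices $D_i$, every $k$-term cover of $\{L_iS_iD_iL_i^\top/s\}_{i\le q}$ has trace at least*

$$c\min\{n^2,\ qn\lceil n/k\rceil,\ (qs)^2/k\}.$$

*Proof.* Let $\theta\in(0,1)$ be a sufficiently small absolute constant. The constants $C$ in this proof do not depend on $\theta$. Set

$$a=\min\{s,\lceil\theta n/k\rceil\},\qquad T_0=\theta^2\min\{n^2,\ aqn,\ (qs)^2/k\}.$$

Since $sqn\ge n^2$ and $\lceil\theta x\rceil\ge\theta\lceil x\rceil/2$, it suffices to exclude covers of trace at most $T_0$. Note that $k(a-1)\le\theta n$.

*Step 1: the instance.* Let $\mathcal U$ be a $1/2$-net of the operator-norm unit ball of $\mathbb R^{n\times a}$, of size at most $5^{an}$. Successive approximation writes each point of the ball as $\sum_{j\ge0}2^{-j}U_j$ with $U_j\in\mathcal U$. So the ball lies in $2\operatorname{conv}\mathcal U$.

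Fix $L_i,G_i,H_i$ from Lemma 6. Put $v=64T_0\tau^4/a^2$ and $\ell=\lfloor512v\rfloor$. Then $\ell\le CT_0s^2/(an)^2$, so for small $\theta$,

$$\ell a^2\le\gamma s^2,\qquad\ell an\le qs^2/23. \tag{2}$$

For a list $\omega$ of $\ell$ pairs $(U_j,V_j)\in\mathcal U^2$, define

$$\mathcal V_i(\omega)=\Big\{\sum_{j\le\ell}G_i(U_j)^\top\Xi_jG_i(V_j):\ \Xi_j\in\mathbb R^{a\times a}\Big\}.$$

By (2), its dimension is at most $\gamma s^2$. Choose the $S_i$ independently and uniformly. By Lemma 7 and (2), the probability that some list makes at least $q/2$ of them compressible is at most $25^{an\ell}\,2^q\,e^{-qs^2/6}<1$. We can therefore fix the $S_i$ so that

$$\text{for every }\omega,\text{ fewer than }q/2\text{ of the }S_i\text{ are }\mathcal V_i(\omega)\text{-compressible.} \tag{3}$$

Now take any $D_i$ and put $\tilde S_i=S_iD_i/s$, which has Frobenius norm one. Suppose $\sum_tA_t\otimes B_t$ covers every $L_i\tilde S_iL_i^\top$ and has trace $T\le T_0$. Drop zero terms and rescale the factors so that $\operatorname{tr}A_t=\operatorname{tr}B_t=w_t$. Then $\sum_tw_t^2=T$. We will contradict (3).

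*Step 2: flattening the factors.* Let $P$ project onto the orthogonal complement of the top $a-1$ eigenvectors of all the $A_t$ and $B_t$. Then $\operatorname{rank}(I-P)\le2\theta n$ and $\|PA_tP\|\le w_t/a$.

The eigenvalues of $aPA_tP/w_t$ lie in $[0,1]$ and sum to at most $a$. This matrix is therefore a convex combination of orthogonal projections of rank at most $a$. Each of these is $UU^\top$ for some $U\in2\operatorname{conv}\mathcal U$. The same holds for $B_t$. Since $U\mapsto UU^\top$ is convex in the semidefinite order, there are distributions $\pi_t,\pi'_t$ on $\mathcal U$ with

$$PA_tP\preceq\frac{4w_t}{a}\mathbb E_{\pi_t}UU^\top,\qquad PB_tP\preceq\frac{4w_t}{a}\mathbb E_{\pi'_t}VV^\top.$$

Define the $s\times s$ matrices

$$A_{it}=\frac{8w_t}{a}\mathbb E_{\pi_t}G_i(U)^\top G_i(U),\qquad A'_{it}=\frac{8w_t}{a}\mathbb E_{\pi_t}H_i(U)^\top H_i(U),$$

and define $B_{it},B'_{it}$ from $\pi'_t$ in the same way. Put $b_t=8w_t\tau^2/a$. By (1),

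$$L_i^\top PA_tPL_i\preceq A_{it}+A'_{it},\qquad A_{it}\preceq b_tI,\qquad\sum_i\operatorname{tr}A'_{it}\le1152w_t, \tag{4}$$

and likewise for $B$.

Let $Q_i=L_i^\top PL_i$, so $0\preceq Q_i\preceq I$. Applying the map $\Delta\mapsto L_i^\top P\Delta PL_i$ shows that $Q_i\tilde S_iQ_i$ is covered by $\Gamma_i+\Gamma'_i$, where

$$\Gamma_i=\sum_tA_{it}\otimes B_{it},\qquad\Gamma'_i=\sum_t\big(A'_{it}\otimes B'_{it}+A'_{it}\otimes B_{it}+A_{it}\otimes B'_{it}\big).$$

By Lemma 2(b), $Q_i\tilde S_iQ_i=Y_i+Y'_i$, with $Y_i$ covered by $\Gamma_i$ and $Y'_i$ by $\Gamma'_i$.

*Step 3: for most $i$, the matrix $\tilde S_i-Y_i$ is close to low rank.* Put

$$M_i=(I-Q_i)+\sum_t(1+b_t)(A'_{it}+B'_{it}).$$

Then (4) gives

$$\Gamma'_i\preceq M_i\otimes M_i+M_i\otimes I+I\otimes M_i. \tag{5}$$

We have the three estimates

$$\sum_i\operatorname{tr}(I-Q_i)=\frac{qs}{n}\operatorname{rank}(I-P)\le2\theta qs,$$

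$$\sum_tw_t\le\sqrt{kT}\le\theta qs,\qquad\sum_tb_tw_t=\frac{288sT}{an}\le288\theta^2qs.$$

With (4), they imply $\sum_i\operatorname{tr}M_i\le C\theta qs$.

Let $\eta=2^{-10}$, and let $\Pi_i$ project onto the eigenspaces of $M_i$ with eigenvalue at most $\eta$. Its corank is at most $\operatorname{tr}M_i/\eta$. For small $\theta$, Markov's inequality shows that this corank is at most $\gamma s/2$ for at least $3q/4$ indices.

By (5) and Lemma 2(a), $\|\Pi_iY'_i\Pi_i\|_F^2\le\eta^2+2\eta\le3\eta$. Also $(I-Q_i)^2\preceq M_i$, so $\|\Pi_i(I-Q_i)\|\le\sqrt\eta$. The identity

$$\tilde S_i-Y_i=(I-Q_i)\tilde S_i+Q_i\tilde S_i(I-Q_i)+Y'_i$$

now gives $\|\Pi_i(\tilde S_i-Y_i)\Pi_i\|_F\le(2+\sqrt3)\sqrt\eta\le1/8$.

Let $R_i=(\tilde S_i-Y_i)-\Pi_i(\tilde S_i-Y_i)\Pi_i$. Its rank is at most twice the corank of $\Pi_i$. Hence, for at least $3q/4$ indices,

$$\|\tilde S_i-Y_i-R_i\|_F\le1/8,\qquad\operatorname{rank}R_i\le\gamma s. \tag{6}$$

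*Step 4: one list approximates most $Y_i$.* The distribution $\pi=\sum_t(w_t^2/T)\,\pi_t\times\pi'_t$ on $\mathcal U^2$ does not depend on $i$, and

$$\Gamma_i=\frac{64T}{a^2}\,\mathbb E_\pi\big[G_i(U)^\top G_i(U)\otimes G_i(V)^\top G_i(V)\big].$$

By Lemma 2(a), there are $a\times a$ matrices $\Xi_i(U,V)$ with $\mathbb E_\pi\|\Xi_i\|_F^2\le1$ such that

$$Y_i=\mathbb E_\pi Z_i(U,V),\qquad Z_i(U,V)=\frac{8\sqrt T}{a}\,G_i(U)^\top\Xi_i(U,V)\,G_i(V).$$

By (1), $\mathbb E_\pi\|Z_i\|_F^2\le v$.

Draw a list $\omega$ of $\ell$ independent pairs from $\pi$. Let $\hat Y_i\in\mathcal V_i(\omega)$ be the average of $Z_i$ over the list, or zero if $\ell=0$. If $\ell\ge1$, then $\ell\ge256v$ and $\mathbb E\|\hat Y_i-Y_i\|_F^2\le v/\ell\le1/256$. If $\ell=0$, then $\|Y_i\|_F^2\le v<1/512$.

Thus some list has $\sum_i\|\hat Y_i-Y_i\|_F^2\le q/256$. For this list, $\|\hat Y_i-Y_i\|_F\le1/8$ for at least $3q/4$ indices.

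At least $q/2$ indices satisfy both this bound and (6). For each of them, $\|S_iD_i-sR_i-s\hat Y_i\|_F\le s/4$. This contradicts (3). □

### 5.3 Proof of the Lower Bound in Theorem 1

The quantity $\mathcal E$ is nondecreasing in $r$ and $d$. It is also nondecreasing in $n$, since restricting a $k$-term covariance to a submatrix gives a $k$-term covariance. We make three reductions.

- Round $n,r,d$ down to powers of two. This lowers $\Psi$ by a factor of at most 16.
- If $dr>n^2$, replace $d$ by $n^2/r$. Then $\Psi=n^2$ both before and after.
- If $n'=\min\{n,dr\}$ is less than 8, then $\Psi<64$ and the trivial bound $\mathcal E\ge1$ suffices.

So assume $dr\le n^2$ and $n'\ge8$.

*Case $k\le dr$.* Put $s=\max\{r,8,dr/n'\}$ and $q=dr/s$. Then $s\le n'$ and $\min\{d/8,n'\}\le q\le n'$. All these numbers are powers of two and $qs\ge n'$, so Proposition 1 applies in dimension $n'$.

Split the $s$ coordinates into groups of size $r$, with coordinate projections $J_1,\dots,J_{s/r}$. Let $K$ consist of the matrices

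$$\Delta_{ij}=L_iS_iJ_jL_i^\top/\sqrt{rs}.$$

There are $qs/r=d$ of them, each of Frobenius norm one and rank at most $r$.

Suppose a $k$-term covariance $\Sigma$ covers $K$. For independent random signs, the matrix $\sqrt{r/s}\sum_j\pm\Delta_{ij}$ lies in the range of $\Sigma$. Its expected squared $\Sigma^+$-norm is $(r/s)\sum_j\langle\Delta_{ij},\Sigma^+\Delta_{ij}\rangle\le1$. So for each $i$, some choice of signs gives a covered matrix, and that matrix has the form $L_iS_iD_iL_i^\top/s$. Proposition 1 yields

$$\operatorname{tr}\Sigma\ge\frac c8\min\{n'^2,\ dn'\lceil n'/k\rceil,\ (dr)^2/k\}.$$

Since $k\le dr$, we have $dr\lceil dr/k\rceil\le2(dr)^2/k$. If $n'=n$, the minimum is therefore at least $\Psi/2$. If $n'=dr$, it equals $(dr)^2/k$, which is again at least $\Psi/2$.

*Case $k>dr$.* Here $\Psi\le dr$. Take independent uniform $r\times r$ sign matrices $S_1,\dots,S_r$. For unit vectors $x,y,z$, Hoeffding's inequality gives $\Pr[\sum_jz_jx^\top S_jy>4\sqrt r]\le e^{-8r}$.

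The norm of a trilinear form is at most four times its maximum on three $1/4$-nets. Since $9^{3r}e^{-8r}<1$, some choice satisfies

$$\sum_j(x^\top S_jy)^2\le256\,r\,\|x\|^2\|y\|^2\quad\text{for all }x,y.$$

Tile the $n\times n$ array by $r\times r$ blocks. Placing one $S_j/r$ in one block, with zeros elsewhere, gives $n^2/r\ge d$ matrices of norm one and rank at most $r$. Choose $d$ of them, $\Delta_1,\dots,\Delta_d$. Summing over blocks gives $\sum_l(x^\top\Delta_ly)^2\le(256/r)\|x\|^2\|y\|^2$. Lemma 3 with $F_l=\Delta_l$ gives $\mathrm{OPT}_k\ge dr/256$. This completes the proof of Theorem 1. □

## 6 Privacy and Utility

We now compare $k$-MGM with the best Gaussian noise for the same query and the same privacy level.

### 6.1 Arbitrary Queries

**Theorem 2.** *For $m\le n$, the supremum over bounded sets $K\subset\mathbb R^{m\times n}$ containing a nonzero matrix satisfies*

$$m\max\{1,m/k\}\le\sup_K\frac{\mathrm{OPT}_k(K)}{\mathrm{OPT}(K)}\le m\lceil m/k\rceil.$$

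*Proof.* The upper bound is Lemma 4. For the lower bound, let $K=\{\Delta\}$ with $\Delta=[I_m\ \ 0]/\sqrt m$, so $\mathrm{OPT}(K)=1$. Lemma 3 with $F=[I_m\ \ 0]$ gives $\mathrm{OPT}_k(K)\ge m$.

Next, take a $k$-term cover of trace $T$, with $\operatorname{tr}A_t=\operatorname{tr}B_t=w_t$. Lemma 2(a) gives $\Delta=\sum_tA_t^{1/2}\Xi_tB_t^{1/2}$ with $\sum_t\|\Xi_t\|_F^2\le1$.

The sum of the singular values raised to the power $2/3$ is subadditive [22]. By Hölder's inequality for Schatten norms, its value on the $t$-th term is at most $(w_t\|\Xi_t\|_F)^{2/3}$. Hence

$$m^{2/3}\le\sum_t(w_t\|\Xi_t\|_F)^{2/3}\le\Big(\sum_tw_t\Big)^{2/3}\le(kT)^{1/3},$$

so $T\ge m^2/k$. □

Theorem 2 also holds for the weighted error $\mathbb E\|W_1\mathcal ZW_2^\top\|_F^2$ of [1], where $\mathcal Z$ is the noise and $W_1,W_2$ are any fixed invertible utility matrices. Indeed, the substitution $K\mapsto W_1KW_2^\top$ preserves the class of $k$-term covariances.

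### 6.2 Post-Processing

If a query takes all its values in a known subspace, one can project the noisy answer onto it. The next result shows that a small enlargement of the record domain defeats this and every other post-processing.

**Corollary 1.** *Let $1\le r\le n$, $k\ge1$ and $\rho=\min\{r\lceil n/\sqrt k\rceil,\ n\lceil n/k\rceil\}$. There is a sum query on datasets of arbitrary size, with $n\times n$ records of rank at most $r$ and Frobenius norm at most one, such that:*

- *some $(\epsilon,\delta)$-private Gaussian mechanism has expected squared error at most $3n^2/(\rho\mu^2)$;*
- *every estimator computed from the output of an $(\epsilon,\delta)$-private $k$-MGM has worst-case expected squared error at least $cn^2/\mu^2$.*

*Proof.* Take $d=\lceil n^2/\rho\rceil$. Then $dn\lceil n/k\rceil\ge n^2$ and $dr\ge\min\{n^2,n\sqrt k/2\}$, so $\Psi\ge n^2/4$. Let $K$ be a hard set from Theorem 1. As records, allow the elements of $K$ and all rank-one matrices of Frobenius norm at most $1/n$.

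The projection onto the span of $K$, plus $n^{-2}I$, covers all records. Its trace is at most $d+1\le3n^2/\rho$.

The sum query takes every value in $\mathbb R^{n\times n}$. A private $k$-MGM is thus a Gaussian location experiment with unrestricted mean, and its minimax risk is $\operatorname{tr}\Sigma/\mu^2$ [21, Ch. 5]. Since $\Sigma$ covers $K$, this is at least $cn^2/\mu^2$. □

### 6.3 Rank-One Queries

Theorem 1 gives error $O(d)$ at rank one once $k\ge d$. For a particular query, however, $\mathrm{OPT}(K)$ can be much smaller than $d$, and matrix Gaussians need not match it.

**Theorem 3.** *For every $n=10001^h$ with integer $h\ge1$, there is an explicit set $K$ of rank-one $n\times n$ matrices such that $\mathrm{OPT}_k(K)\ge n^{1/22}\,\mathrm{OPT}(K)$ for every $k$.*

*Proof.* Let $p=10^4$, and let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$. For $1\le i\le p$, put $u_i=e_0+e_i/10$ and $F_i=e_0e_i^\top+e_ie_0^\top$. For $\mathbf i\in\{1,\dots,p\}^h$, let $u_{\mathbf i}$ and $F_{\mathbf i}$ be the corresponding tensor products. Take $K=\{u_{\mathbf i}u_{\mathbf i}^\top\}$.

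For $h=1$,

$$u_iu_i^\top=e_0e_0^\top+F_i/10+e_ie_i^\top/100.$$

The three families of summands have covers of trace $1$, $200$ and $1$. Lemma 2(c), with weights proportional to the square roots of these traces, gives a cover of trace $(2+\sqrt{200})^2<261$. Its tensor power, with indices reordered, shows that $\mathrm{OPT}(K)\le261^h$.

Let $\beta_h(x,y)=(x^\top F_{\mathbf i}y)_{\mathbf i}$. We claim that $\|\beta_h(x,y)\|\le\|x\|\|y\|$, which is trivial for $h=0$. Write $x=\sum_je_j\otimes x_j$ and $y=\sum_je_j\otimes y_j$. The $i$-th block of $\beta_h(x,y)$ is $\beta_{h-1}(x_0,y_i)+\beta_{h-1}(x_i,y_0)$. By induction and Cauchy–Schwarz,

$$\|\beta_h(x,y)\|\le\|x_0\|\Big(\sum_{i\ge1}\|y_i\|^2\Big)^{1/2}+\Big(\sum_{i\ge1}\|x_i\|^2\Big)^{1/2}\|y_0\|\le\|x\|\|y\|.$$

Since $\langle F_{\mathbf i},u_{\mathbf i}u_{\mathbf i}^\top\rangle=5^{-h}$, Lemma 3 gives $\mathrm{OPT}_k(K)\ge(p/25)^h=400^h$. Finally, $\ln(400/261)/\ln10001>1/22$. □

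## 7 Comparison with Other Mechanisms

### 7.1 Comparison with MGM and Matrix Variate Gaussian

The mechanisms of [1], [2] and [3], including the unimodal and independent directional noise of [1], all have $k=1$. Because Lemma 1 is an equivalence, our lower bounds apply to every private choice of their covariances. A sharper privacy analysis or a better optimizer cannot avoid them. Table 1 lists the main cases of Theorem 1.

**Table 1.** Worst-case error, up to absolute constants, in units of $\mu^{-2}$.

| Noise | Rank | Error |
|---|---|---|
| i.i.d. Gaussian | any | $n^2$ |
| One matrix Gaussian | $r$ | $\min\{n,dr\}^2$ |
| $k$ matrix Gaussians | $1$ | $\min\{n^2,\ d\lceil d/k\rceil\}$ |
| $k$ matrix Gaussians | $n$ | $\min\{n^2,\ dn\lceil n/k\rceil\}$ |
| $k\ge dr$ matrix Gaussians | $r$ | $\min\{n^2,\ dr\}$ |
| Unrestricted Gaussian | any | $\min\{n^2,\ d\}$ |

### 7.2 Comparison with the Matrix Mechanism

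The unrestricted Gaussian matrix mechanism corresponds to our baseline $\mathrm{OPT}$ [5]. Its scalable variant HDMM [9] uses unions of Kronecker strategies. There the *inverse* covariance is a sum of Kronecker products. For $k>1$ this is a different class from Definition 3, and we make no claim about it.

## 8 Conclusion

We have determined the worst-case error of sums of matrix Gaussians on clipped, low-rank, square queries in a known subspace. One of three simple designs always attains it up to a constant: i.i.d. noise, row-block noise, or grouped rank-one noise.

Three questions remain open. The hard sets of Theorem 1 are random, and we do not give explicit ones for all parameters. The theorem extends by monotonicity to bounded aspect ratios, but we have not treated very unbalanced shapes. Finally, for rank-one queries and unlimited $k$, we only place the worst ratio to optimal Gaussian noise between $\Omega(n^{1/22})$ and $n$.
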